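\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\e}{\epsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\PP}{\mathcal{P}}

\title{Steering the whole shape of a three-dimensional active drop\\ with an arbitrarily weak activity ramp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean and the gradient of an active stress are natural handles on the size and the position of a drop. We ask how much more they control. We study the nonlinear lubrication equation on a rectangular substrate covered by a positive film, with an activity that is an affine function of position. We prove that its three coefficients can steer any smooth positive profile compatible with the walls arbitrarily close to any other of the same volume, in any prescribed time. The mean activity that we use is large, but the gradient can be as weak as we please. The protocol spreads the drop into a flat film, writes a minute seed into that film, and lets a contractile instability grow the seed into the target. To leading order, its dissipation does not depend on how far the drop moves. The main step shows that a capillary film on a two-dimensional substrate can follow nonlinear diffusion backward in time. A slow downward sweep of the activity makes this possible without any spectral gap.
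\end{abstract}

\begin{quote}\small
\textbf{Significance.} A liquid surface has infinitely many degrees of freedom, while an experiment has only a few dials. We show that, in a noise-free model of an active film in a rectangular dish, three dials are enough to approach any shape. The information about the shape is supplied through the timing of a weak signal, and the instability of the film does the work of moving the fluid.
\end{quote}

\noindent
Light-sensitive motor proteins make it possible to prescribe the stress inside a fluid as a function of space and time \cite{ross,zhang}. It is then natural to look for the simplest patterns of stress that can perform a mechanical task. Shankar, Raju and Mahadevan \cite{srm} studied the transport of a slender drop by a linear ramp of activity. They reduced the drop to a parabola, whose size responds to the mean of the ramp and whose position responds to its slope. They showed that this reduced system is controllable, found its optimal ``gather-move-spread'' policies, and optimized the same ramp numerically for the full lubrication equation.

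In those computations the drop is often far from parabolic, so the ramp acts on more than two degrees of freedom. This leads to the question that we address: \emph{which shapes can an activity ramp produce?}

Later studies have computed optimal controls for droplets on planar substrates and in channels \cite{fu,anand}, and feedback has been used to drive simulated films toward nonuniform states \cite{cimpeanu}. Such computations do not determine the reachable set. In control theory, the mode-coupling method of Agrachev and Sarychev \cite{as} has led to small-time global approximate controllability with finitely many inputs for nonlinear heat equations \cite{dpu}, for the Cahn--Hilliard equation \cite{hmt}, and for other fourth-order equations \cite{mm}. Those equations are semilinear, and the inputs act as sources or multiply the state. The lubrication equation is quasilinear, and activity enters it as a diffusivity of either sign. We know of no global controllability result for a film on a two-dimensional substrate with finitely many inputs.

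Here we prove such a result for every rectangular substrate. Within the class of smooth positive films compatible with the walls, volume is the only constraint on the shapes that a ramp can approach. We first state the result and then describe the three stages of the protocol. The proofs for the individual stages are given in full in the Supporting Information (SI) below.

\section*{Mathematical model for shape control}

\subsection*{Lubrication dynamics on a rectangle}
We consider a film of height $h(\mathbf x,t)>0$ over $\Omega=(0,\ell_1)\times(0,\ell_2)$. We use the version of the model of Ref.~\cite{srm} in which the active stress is isotropic in the plane of the substrate. In units in which the mean height, the surface tension and three times the viscosity all equal one, it reads
\begin{equation}
\partial_th+\nabla\cdot(h^3\nabla\sigma)=0\;,\qquad \sigma=\Delta h+\zeta h+\Pi(h)\;,\label{eq:film}
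\end{equation}
with $\partial_nh=\partial_n\sigma=0$ on the walls. The disjoining pressure $\Pi$ is any smooth function on $(0,\infty)$. It may vanish, or it may select a precursor thickness and a contact angle. The activity is a ramp applied to the whole film,
\begin{equation}
\zeta(\mathbf x,t)=a(t)+b_1(t)\left(x_1-\tfrac12\ell_1\right)+b_2(t)\left(x_2-\tfrac12\ell_2\right)\;,\label{eq:ramp}
\end{equation}
and is contractile where $\zeta>0$. The inputs are the mean $a$ and the gradient $\bb=(b_1,b_2)$. The viscous dissipation is $\mathcal W=\int_0^T\dd t\int_\Omega h^3|\nabla\sigma|^2$. Shifting $a$ by a constant lets us assume in the proofs that $\Pi'(1)=0$.

We extend all functions evenly across the walls, so that Eq.~\ref{eq:film} is posed on a torus. The modes are
\[
e_k=\cos(\kappa_1x_1)\cos(\kappa_2x_2)\;,\qquad \kappa_i=\pi k_i/\ell_i\;,\qquad \mu_k=\kappa_1^2+\kappa_2^2\;,
\]
for integers $k_i\ge0$, and $V_M$ is the span of those with $0<\mu_k\le M^2$. We write $\|\cdot\|_q$ for the norm of the Sobolev space $H^q$ on the torus, and $\|\cdot\|=\|\cdot\|_{5/4}$. The latter controls both the surface energy and the maximum norm. A \emph{solution} is a positive function $h$ that satisfies Eq.~\ref{eq:film} in distributions, with $h-1$ in
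\[
X=C_b(H^{5/4})\cap L^2(H^{13/4})\;,
\]
where the outer spaces refer to time. Solutions are determined by their initial data and inputs (see SI).

\subsection*{Controllability}
By a \emph{profile} we mean a positive function of mean one whose even extension is smooth. Examples are smooth drops, or collections of drops, that sit away from the walls on a uniform precursor film.

\begin{theorem}
Fix $\Omega$ and $\Pi$, two profiles $h_0$ and $h_1$, a time $T>0$ and an integer $n\ge1$. For every sufficiently large $K$ there are inputs on $[0,T]$, with $a$ piecewise affine and $\bb$ piecewise constant, such that the solution of Eqs.~\ref{eq:film} and~\ref{eq:ramp} starting from $h_0$ exists on $[0,T]$ and
\begin{equation}
\|h(T)-h_1\|\le K^{-n}\;,\qquad |\bb|\le e^{-K}\;,\qquad |a|\le 2K^4\;.\label{eq:main}
\end{equation}
Up to an error $O(K^{-2})$, the height stays between the smallest and the largest values taken by $h_0$ and $h_1$. The dissipation is
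\begin{equation}
\mathcal W=\frac{K^2}{2}\int_\Omega\left[(h_0-1)^2+(h_1-1)^2\right]+O(1)\;.\label{eq:W}
\end{equation}
\end{theorem}

Thus a ramp can move a drop, split it, merge it with another, or carve its surface, to any accuracy and in any time. Neither component of the gradient can be set to zero in this statement. For example, if $b_1\equiv0$, a film that is independent of $x_1$ remains so.

\section*{Protocol for shape control}
The protocol has three stages, and the gradient is used only in the second. From now on $K$ is large, and $C,c>0$ denote constants independent of $K$. We set
\[
r_*=\tfrac12\exp(-20K^{1.8})\;.
\]

\subsection*{Spread}
Under a strong uniform extensile stress $a=-K^2$, capillarity is a small correction. In the time $\tau=K^2t$ the film nearly obeys the porous medium equation
\begin{equation}
\partial_\tau g_0=\nabla\cdot(g_0^3\nabla g_0)\;,\label{eq:pme}
\end{equation}
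which flattens it.

\begin{proposition}\label{p:spread}
For $a=-K^2$ and $\bb=0$, the solution starting from $h_0$ exists for all time, and $\|h(t)-1\|\le Ce^{-cK^2t}$. In the time $\tau=K^2t$ we have $\|h-g_0\|_X\le CK^{-2}$, where $g_0$ solves Eq.~\ref{eq:pme} with $g_0(0)=h_0$.
\end{proposition}

\subsection*{Seed}
A perturbation $e_k$ of the flat film grows at the rate $\mu_k(a-\mu_k)$. A contractile stress $a\simeq K^2$ therefore destabilizes of order $K^2$ modes, and we must set all their amplitudes before applying it.

To first order, the gradient excites only the modes $(k_1,0)$ and $(0,k_2)$ of odd index. We reach the others through the nonlinearity, in two ways. First, two short waves that are briefly amplified leave a long wave behind, at their difference wavevector. Second, stripes that vary in $x_2$ let $b_1$ excite modes that vary in both directions. These devices are in the spirit of mode coupling \cite{as} and of Coron's return method and power series expansions \cite{coron}.

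\begin{proposition}\label{p:seed}
There is a step function $a$, with $|a|\le K^4$, on an interval of length $O(K^{-2.5})$ with the following property. For each $p\in V_{2K}$ with $\|p\|\le r_*$ there is a step function $\bb$, affine in $p$ and with $|\bb|\le e^{-K}$, that takes any state $1+u_0$ with $\int u_0=0$ and $\|u_0\|\le e^{-K^{1.9}}$ to
\[
1+p+Z(p)\;,\qquad \|Z(p)\|\le r_*e^{-K}\;.
\]
For fixed $u_0$ the map $Z$ is continuous, and $\|h-1\|_X\le e^{-K}$ during this stage.
\end{proposition}

The seed is tiny, but $\log(1/r_*)\ll K^2$. An instability with growth rate of order $K^2$ can therefore bring it to order one in a vanishing time.

\subsection*{Gather}
Reversing the sign of the activity formally reverses time in Eq.~\ref{eq:pme}. We would like to spread the \emph{target} in thought, and then have the film retrace that motion. Regularizing backward diffusion by a fourth-order term is the quasi-reversibility method of Latt\`es and Lions \cite{ll}, and here surface tension supplies that term.

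The difficulty lies at wavenumbers near $K$, which separate the growing modes from the decaying ones. In the time $\tau$, neighboring growth rates there typically differ by an amount of order one, while advection by the nonflat film couples the modes at a rate of order $K$. Spectral gap conditions of the kind used for inertial manifolds \cite{mps} therefore fail.

Two observations resolve this. The advecting velocity is the mobility times a gradient, so that multiplication by a power of the height removes its leading effect. A change of variables serves a similar purpose for one-dimensional advection-diffusion systems in Ref.~\cite{kz}. The coupling that remains is overcome by sweeping the activity slowly downward, which plays the role of the convex weight in estimates of Agmon--Nirenberg type \cite{an}.

\begin{proposition}\label{p:gather}
Given $h_1$ and $n$, there are constants $\Lambda,\theta>0$ with the following property. Let $S=\theta^{-1}\log(1/r_*)$, and on the interval $[T-S/K^2,T]$ apply
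\[
a(t)=K^2\left[1+\Lambda(T-t)\right]\;,\qquad\bb=0\;.
\]
There is a continuous map $\Psi$, from the functions $z$ of mean zero with $\|z\|\le r_*e^{-K}$ to the ball of radius $r_*$ in $V_{2K}$, such that the solution starting from $1+\Psi(z)+z$ exists on this interval and $\|h(T)-h_1\|\le K^{-n}$. In the time $\tau=K^2(T-t)$ we have $\|h-g_0\|_X\le CK^{-2}$, where $g_0$ solves Eq.~\ref{eq:pme} with $g_0(0)=h_1$.
\end{proposition}

\subsection*{Joining the stages}
We can now prove the theorem. The last two stages take a total time $O(K^{-0.2})$. We spend the rest of the time, which exceeds $T/2$, on spreading. By Proposition~\ref{p:spread}, this leaves a state $1+u_0$ with $\|u_0\|\le e^{-K^{1.9}}$.

The map $p\mapsto\Psi(Z(p))$ sends the ball of radius $r_*$ in $V_{2K}$ continuously into itself. By Brouwer's theorem it has a fixed point $p$. For this $p$, seeding ends at $1+\Psi(z)+z$ with $z=Z(p)$, and Proposition~\ref{p:gather} gives Eq.~\ref{eq:main}. The bounds on the height follow from the maximum principle for Eq.~\ref{eq:pme}.

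The dissipation during seeding is exponentially small. In each of the other stages, using the time $\tau$, we have $K^{-2}\nabla\sigma=\pm\nabla g_0+O(K^{-2})$ in $L^2(L^2)$ and $h=g_0+O(K^{-2})$ uniformly. Each of them therefore dissipates
\[
K^2\int_0^\infty\dd\tau\int_\Omega g_0^3|\nabla g_0|^2+O(1)=\frac{K^2}{2}\int_\Omega\left(g_0(0)-1\right)^2+O(1)\;,
\]
which proves Eq.~\ref{eq:W}.\qed

\section*{Discussion}
In the parabolic model of Ref.~\cite{srm}, the speed of a drop of a given size is proportional to the activity gradient. The continuum equation allows a different kind of transport. In our ``spread-seed-gather'' protocol the uniform stress supplies essentially all of the work, and the gradient only selects the outcome. If $h_1$ is a translate of a drop $h_0$ on a uniform precursor film, the leading term of Eq.~\ref{eq:W} is independent of the displacement. This is consistent with the bound on displacement in Ref.~\cite{srm}, which concerns smooth optimal trajectories of the reduced model.

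The theorem describes what the model can reach, and we do not claim that the protocol minimizes dissipation. The mean activity that we use grows with the accuracy demanded, and the seed is so small that noise would destroy it in an open-loop experiment. The construction also uses the entire wetted rectangle. It does not cover a drop on a dry substrate, where the no-slip condition leads to pinning of the contact line \cite{krv}. It would be interesting to know whether the result holds for curved walls, and how much of the reachable set survives when the mean activity is bounded and noise must be countered by feedback.

\section*{Supporting Information}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection*{Function spaces and uniqueness}
We use the following standard facts in two dimensions \cite{rs}. The space $H^{5/4}$ is an algebra of continuous functions, its elements are multipliers of $H^{1/4}$, and composition with a smooth function acts smoothly on it. The reflected ramp is Lipschitz and belongs to $H^{5/4}$, since
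\begin{equation}
x_i-\tfrac12\ell_i=-\frac{4}{\ell_i}\sum_{k_i\ \mathrm{odd}}\frac{\cos(\kappa_ix_i)}{\kappa_i^2}\;.\label{s:ramp}
\end{equation}
Hence the flux of a solution lies in $L^2(H^{1/4})$, and its divergence lies in $Y=L^2(H^{-3/4})$. All perturbations of the height and all forcing terms below have mean zero.

Let $h$ and $\tilde h$ be solutions with the same bounded inputs, and let $v=h-\tilde h$. Test the difference of the equations with $-\Delta v$. The embeddings $H^1\subset L^8$ and $H^{1/4}\subset L^{8/3}$ give
\[
\frac{\dd}{\dd t}\|\nabla v\|_0^2+c\|\nabla\Delta v\|_0^2\le C\left(1+\|\tilde\sigma\|^2\right)\|\nabla v\|_0^2\;.
\]
Since $\|\tilde\sigma\|^2$ is integrable over bounded time intervals, Gronwall's inequality gives uniqueness.

\subsection*{Spreading and gathering}
We prove Propositions~\ref{p:spread} and~\ref{p:gather} together. Put $\e=K^{-2}$ and
\[
\begin{array}{lll}
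s=K^2t\in[0,\infty)\;, & \alpha=-1 & \text{for spreading,}\\[2pt]
s=K^2(t-T)\in[-S,0]\;,\quad & \alpha=1-\e\Lambda s\quad & \text{for gathering.}
\end{array}
\]
For any fixed $\Lambda$ and $\theta$ we have $\e\Lambda S\to0$, so that $1\le\alpha\le2$ in the second case. Eq.~\ref{eq:film} becomes
\[
\mathcal F(h):=\partial_sh+\nabla\cdot\left[h^3\nabla\left(\alpha h+\e\Delta h+\e\Pi(h)\right)\right]=0\;.
\]
Let $X_\theta$ and $Y_\theta$ be the spaces with norms $\|e^{\theta|s|}u\|_X$ and $\|e^{\theta|s|}F\|_Y$.

\paragraph{An approximate solution.}
As in Grenier's method \cite{grenier}, we offset losses in the linear estimates by an approximation of high order. Fix an integer $N$, insert $\sum_{i<N}\e^ig_i(\tau)$ with $\tau=|s|$ into $\mathcal F$, and collect powers of $\e$. The term $g_0$ solves Eq.~\ref{eq:pme}, with initial value $h_0$ or $h_1$. The later terms solve
\[
\partial_\tau g_i=\Delta(g_0^3g_i)+\nabla\cdot\mathbf F_i\;,\qquad g_i(0)=0\;.
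\]
Here $\mathbf F_i$ is a smooth function of $g_0,\dots,g_{i-1}$ and their spatial derivatives. It vanishes when those derivatives vanish, and it depends at most linearly on $\tau$.

By the maximum principle these equations are uniformly parabolic, and so they have global smooth solutions \cite{lsu}. Let $2\nu$ be the smallest positive $\mu_k$. The usual energy estimates show inductively that $g_0-1$ and the $g_i$ decay, with all their derivatives, at every exponential rate below $2\nu$.

For spreading, let $g$ be the above sum. For gathering, multiply the deviation of the sum from $1$ by a fixed smooth cutoff in $s+S$, which vanishes at $s=-S$ and equals one for $s\ge1-S$, and add back $1$ to obtain $g$. In both cases $g$ has mean one, $g(0)$ is the given profile, and
\begin{equation}
g\ge C_0^{-1}\;,\qquad\|g-1\|_{C^8}+\|\partial_sg\|_{C^8}\le C_0e^{-\nu|s|}\;.\label{s:g}
\end{equation}
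The constant $C_0$ can be chosen independently of $N$, $\Lambda$ and $S$ once $\e$ is small, because $N$ and $\Lambda$ affect only terms of order $\e$. For $0<\theta\le\nu/2$ we also have
\begin{equation}
\|\mathcal F(g)\|_{Y_\theta}\le C\e^N\;,\qquad\|g-g_0\|_X\le C\e\;,\label{s:res}
\end{equation}
since the cutoff contributes only $O(e^{-\nu S/2})$.

\paragraph{The linearized equation.}
With $m=g^3$, the derivative of $\mathcal F$ at $g$ is
\[
\PP u=\partial_su+\alpha\Delta(mu)+\e\nabla\cdot(m\nabla\Delta u)+\e\nabla\cdot(\mathbf c_1u+c_2\nabla u)\;,
\]
where $\mathbf c_1=3g^2\nabla(\Delta g+\Pi(g))+m\nabla\Pi'(g)$ and $c_2=m\Pi'(g)$. Both coefficients are $O(e^{-\nu|s|})$.

\begin{lemma}\label{l:lin}
There are $\Lambda>0$ and $\theta\in(0,\nu/2]$, depending only on $C_0$, $\Omega$ and $\Pi$, and an absolute constant $n_0$, such that for small $\e$ there is a linear map $F\mapsto u$ with
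\[
\PP u=F\;,\qquad\|u\|_{X_\theta}\le C\e^{-n_0}\|F\|_{Y_\theta}\;.
\]
It satisfies $u(0)=0$ for spreading and $u(-S)\in V_{2K}$ for gathering.
\end{lemma}

\begin{proof}
We first construct $u$ with
\begin{equation}
\|e^{\theta|s|}u\|_{L^2(H^1)}\le C\e^{-1}\|e^{\theta|s|}F\|_{L^2(H^{-1})}\;.\label{s:weak}
\end{equation}
For spreading, solve the initial value problem and test with $u$. This gives
\[
\frac{\dd}{\dd s}\|u\|_0^2+c\|\nabla u\|_0^2\le Ce^{-2\nu s}\|u\|_0^2+C\|F\|_{-1}^2\;,
\]
and Eq.~\ref{s:weak} follows for small $\theta$ from the inequalities of Poincar\'e and Gronwall.

For gathering we argue by duality. Let $\phi$ be smooth, with $\phi(0)=0$ and $\phi(-S)\perp V_{2K}$, and let $G$ be $\PP^*\phi$ minus its spatial mean. Define
\[
\psi=m^{3/2}\phi\;,\qquad w=(\alpha+\e\Delta)\psi\;,\qquad Q=\langle\psi,w\rangle\;,\qquad D=\|\nabla w\|_0\;.
\]
Adding a function of $s$ to $\phi$ changes neither $G$ nor $\langle F,\phi\rangle$. Since $\int m^{3/2}(\alpha+\e\Delta)m^{-3/2}>0$, we may use this freedom to arrange that $\int m^{3/2}w=0$. Then $\|w\|_1\le CD$, and still $Q(0)=0$. At $s=-S$ we have $m=1$, so $\psi$ contains only modes with $\e\mu_k>4$. Hence $Q(-S)\le0$.

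Up to $\e$ times an operator of order two,
\[
\PP^*\phi=-\partial_s\phi+\alpha m\Delta\phi+\e\left(m\Delta^2\phi+3\nabla m\cdot\nabla\Delta\phi\right)\;.
\]
Substitute $\phi=m^{-3/2}\psi$ and multiply by $m^{3/2}$. The term $\alpha m\Delta\phi$ produces $-3\alpha\nabla m\cdot\nabla\psi$, and the third-order terms add up to $(3-6)\e\nabla m\cdot\nabla\Delta\psi$. The exponent $3/2$ was chosen to make these two coefficients agree. We obtain the key identity
\begin{equation}
m^{3/2}\PP^*\phi=-\partial_s\psi+m\Delta w-3\nabla m\cdot\nabla w+B\psi\;.\label{s:key}
\end{equation}
Here $B$ is a multiplication operator plus $\e$ times an operator of order two, with coefficients of size $e^{\nu s}$ by Eq.~\ref{s:g}. Thus
\[
\|B\psi\|_{-1}\le Ce^{\nu s}\left(\|\psi\|_{-1}+\e\|\psi\|_1\right)\;.
\]

We need two inequalities, the second for any $\delta\ge\e$:
\begin{align}
\|\psi\|_{-1}^2+\e^2\|\psi\|_1^2&\le C\left(\|w\|_0^2+\e\|\psi\|_0^2\right)\;,\label{s:sym1}\\
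\|w\|_0^2&\le2Q+2\delta D^2+\delta^{-1}\e\|\psi\|_0^2\;.\label{s:sym2}
\end{align}
Both are checked mode by mode, with $A=\alpha-\e\mu$. The quantity $(1+\mu)^{-1}+\e^2(1+\mu)$ is at most $C\e$ if $\frac12\le\e\mu\le4$, and at most $CA^2$ otherwise. This gives Eq.~\ref{s:sym1}. If $A\ge0$, then $A^2\le2A$. If $A<0$, then $\e\mu>1$, and so $A^2+2|A|\le(\e+\delta)\mu A^2+\e/\delta$. This gives Eq.~\ref{s:sym2}.

The sweep enters through the identity $2\langle\partial_s\psi,w\rangle=Q'+\e\Lambda\|\psi\|_0^2$. Pairing Eq.~\ref{s:key} with $-2w$ and using Eq.~\ref{s:sym1}, we find
\[
Q'+\e\Lambda\|\psi\|_0^2+cD^2\le C_1e^{2\nu s}\left(\|w\|_0^2+\e\|\psi\|_0^2\right)+C\|G\|_{-1}^2\;,
\]
with constants independent of $\Lambda$. Insert Eq.~\ref{s:sym2}, choose $\delta$ small, and then choose $\Lambda$ large. With $\mathcal E=D^2+\e\|\psi\|_0^2$ and a new constant $c$, this yields
\[
Q'+2c\,\mathcal E\le2C_1e^{2\nu s}Q+C\|G\|_{-1}^2\;.
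\]
Since $|Q|\le\|w\|_1\|\psi\|_{-1}\le C\mathcal E$, we can fix $\theta$ so that $2\theta|Q|\le c\,\mathcal E$. The weight $\omega=\exp(2\theta s-C_1\nu^{-1}e^{2\nu s})$ is comparable to $e^{2\theta s}$, and
\[
(\omega Q)'+c\,\omega\mathcal E\le C\omega\|G\|_{-1}^2\;.
\]
Integrate over $[-S,0]$, and use the signs of $Q$ at the ends and Eq.~\ref{s:sym1}. The result is
\[
\|e^{\theta s}\phi\|_{L^2(H^1)}\le C\e^{-1}\|e^{\theta s}G\|_{L^2(H^{-1})}\;.
\]

The functional $G\mapsto\int\langle F,\phi\rangle\,\dd s$ is therefore well defined and bounded. The Riesz theorem, applied on the closure of the set of all such $G$, gives a function $u$ of mean zero that depends linearly on $F$, obeys Eq.~\ref{s:weak}, and satisfies
\[
\int\langle u,\PP^*\phi\rangle\,\dd s=\int\langle F,\phi\rangle\,\dd s
\]
for every $\phi$ as above. Thus $\PP u=F$, so that $\partial_su\in L^2(H^{-3})$ and $u\in C(H^{-1})$. The boundary term at $s=-S$ must vanish, which means that $u(-S)\in V_{2K}$. By the trace inequality and the equivalence of norms on $V_{2K}$,
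\[
e^{\theta S}\|u(-S)\|\le CK^{9/4}\e^{-1}\|F\|_{Y_\theta}\;.
\]

In both cases $u$ now solves a linear parabolic equation with smooth coefficients, initial value in $H^{5/4}$ and forcing in $Y$. It is therefore locally in $X$. The principal part is $\e m\Delta^2$, so the energy estimate in $H^{5/4}$ reads
\[
\frac{\dd}{\dd s}\|u\|^2+c\e\|u\|_{13/4}^2\le C\|u\|_{13/4}\left(\|u\|_{9/4}+\|F\|_{-3/4}\right)\;.
\]
Multiply by $e^{2\theta|s|}$, interpolate the intermediate norms between $\|u\|_0$ and $\|u\|_{13/4}$, and integrate using Eq.~\ref{s:weak}. This loses only a fixed power of $\e$ and proves the lemma.
\end{proof}

\paragraph{The nonlinear equation.}
By the product rules above, the remainder $\mathcal R(v)=\mathcal F(g+v)-\mathcal F(g)-\PP v$ satisfies
\[
\|\mathcal R(v)-\mathcal R(v')\|_{Y_\theta}\le C\left(\|v\|_{X_\theta}+\|v'\|_{X_\theta}\right)\|v-v'\|_{X_\theta}
\]
on a fixed small ball. For spreading put $\tilde z=0$. For gathering put $\tilde z=e^{-(s+S)(1+\Delta^2)}z$, so that
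\[
\|\tilde z\|_{X_\theta}+\|\PP\tilde z\|_{Y_\theta}\le Ce^{\theta S}\|z\|\le Ce^{-K}\;.
\]
The function $h=g+\tilde z+u$ solves $\mathcal F(h)=0$ if
\[
u=-\PP^{-1}\left[\mathcal F(g)+\PP\tilde z+\mathcal R(\tilde z+u)\right]\;,
\]
where $\PP^{-1}$ is the map of Lemma~\ref{l:lin}. Take $N>2n_0+n$. By Eq.~\ref{s:res}, the right side is a contraction on a ball of radius $C\e^{N-n_0}$ in $X_\theta$. Its fixed point depends continuously on $z$, and $h$ is positive by Eq.~\ref{s:g}.

For spreading, this proves Proposition~\ref{p:spread}. For gathering, set $\Psi(z)=u(-S)\in V_{2K}$. Then $h(-S)=1+\Psi(z)+z$ and $\|\Psi(z)\|\le e^{-\theta S}=r_*$. At $s=0$ we have $\|h-h_1\|\le C\e^{N-n_0}\le K^{-n}$. This proves Proposition~\ref{p:gather}.\qed

\subsection*{Seeding}
We return to the time $t$ and write $h=1+u$ and $\xi=\zeta-a$. Then
\[
\partial_tu+\Delta(\Delta u+au+\xi)=\mathcal N(u,\bb)\;,
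\]
where $\mathcal N$ vanishes to second order at the origin and has quadratic part
\begin{equation}
\mathcal N_2=-3\nabla\cdot\left[u\nabla(\Delta u+au+\xi)\right]-\Delta\left(\xi u+\tfrac12\Pi''(1)u^2\right)\;.\label{s:N2}
\end{equation}
A \emph{schedule} is a step function $a$ with $|a|\le K^4$ on an interval $[0,t_f]$ with $t_f\le1$. Its flat propagator $E(t,t')$ multiplies $e_k$ by $\exp\int_{t'}^t\mu_k(a-\mu_k)$. Its \emph{gain} is the supremum of $\|E(t,t')\|$ over $t'\le t$. We call a schedule \emph{closed} if $\|E(t_f,t)\|\le1$ for all $t$. A concatenation of closed schedules is closed, and its gain is the largest of their gains.

\begin{lemma}\label{l:exp}
Let a schedule have gain at most $R_0$, and put $R=K^{C}R_0$ with a suitable constant $C$.
\begin{enumerate}
\item[(i)] The solution of $\partial_tv+\Delta(\Delta+a)v=F$ satisfies $\|v\|_X\le R(\|v(0)\|+\|F\|_Y)$. Here the gain need only be computed on the modes present. If the schedule is closed, then $\|v(t_f)\|\le K^C(\|v(0)\|+\|F\|_Y)$.
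\item[(ii)] The nonlinear solution map $(u_0,\bb)\mapsto u\in X$ is defined for $\|u_0\|+\sup|\bb|\le R^{-3}$, and its first three derivatives are bounded there by $R^6$.
\end{enumerate}
\end{lemma}

\begin{proof}
Modes with $\mu_k\ge2K^4$ decay at a rate of at least $\mu_k^2/2$ and obey the usual parabolic energy estimate. On the other modes all the Sobolev norms involved are equivalent up to powers of $K$, and Duhamel's formula applies. This proves (i), with some constant $R_1=K^{C'}R_0$ in place of $R$.

The derivatives of $\mathcal N:X\times L^\infty\to Y$ up to third order are $O(K^4)$ on a fixed ball. The contraction principle then gives the solution map. Differentiating the fixed point equation bounds its first three derivatives by $CR_1$, $CK^4R_1^3$ and $CK^8R_1^5$. This proves (ii) with $R=K^9R_1$.
\end{proof}

\begin{lemma}\label{l:mom}
Let $t_0=K^{-8}$. Given $L\le K^2$ rates $\lambda_i\in[-K^8,0]$ at mutual distances of at least $1/K$, and numbers $y_i$, there is a step function $b$, linear in $y$, such that
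\[
\int_0^{t_0}e^{\lambda_i(t_0-t)}b(t)\,\dd t=y_i\quad\text{for all }i\;,\qquad|b|\le K^{CL}\max|y_i|\;.
\]
\end{lemma}

\begin{proof}
Use $L$ steps of length $\delta=t_0/L$, with values $b^{(0)},\dots,b^{(L-1)}$ counted from the end. The integral equals $\int_0^\delta e^{\lambda_it}\dd t$ times the value of the polynomial $\sum_jb^{(j)}x^j$ at $x=e^{\lambda_i\delta}$. These nodes lie in $[1/e,1]$ and are at least $K^{-12}$ apart. Lagrange interpolation gives the claim.
\end{proof}

\paragraph{Making long waves from short ones.}
We use one set of parameters for each axis:
\[
(M_1,\Gamma_1)=(2K,\,K^{1.8})\;,\quad J_1\simeq K^{1.1}\;;\qquad(M_2,\Gamma_2)=(K^{1.5},\,K^{1.7})\;,\quad J_2\simeq K^{1.6}\;.
\]
Here $J_i$ is an odd multiple of $\pi/\ell_i$ nearest to the stated value. Let $U_i$ be the span of the $e_k$ with $k_i$ odd and $\mu_k\le4J_i^2$. A \emph{tail} for axis $i$ is a function that contains only modes with $\mu_k>4J_i^2$. All $o(\cdot)$ terms below are uniform in the data as $K\to\infty$.

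Fix an axis $i$ and drop the index from $M,J,\Gamma$. The \emph{mixing schedule} is
\[
a=2J^2\ \text{ for a time }\Gamma/J^4\;,\qquad a=-2J^2\ \text{ for a time }\Gamma/J^4\;,\qquad a=0\ \text{ for a time }2K^{1.9}/J^4\;,
\]
in that order, with $\bb=0$. It is closed, its gain is $e^\Gamma$, and its total propagator is $E=e^{-t_f\Delta^2}$. On $V_M$ we have $\|E^{-1}\|\le e^{CK^{1.5}}=e^{o(\Gamma)}$.

\begin{lemma}\label{l:mix}
Let $e^{-K^{1.9}}\le r\le e^{-20\Gamma}$ and $\rho=r^{1/2}e^{-3\Gamma/4}$. Let $p\in V_M$ have $\|p\|\le r$ and contain no mode with $k_i=0$. There is $f\in U_i$, affine in $p$ and with $\|f\|\le\rho e^{o(\Gamma)}$, with the following property. If $u(0)=f+z+d$, where $z$ is a tail with $\|z\|\le\rho e^{\Gamma/10}$ and $\|d\|\le2r$, then under the mixing schedule
\[
\|u(t_f)-p-Ed\|\le re^{-\Gamma/3}\;.
\]
If $p$ depends only on $x_i$, so does $f$.
\end{lemma}

\begin{proof}
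We write the proof with $x_1$ as the chosen axis. The same argument applies to either set of parameters. By Lemma~\ref{l:exp},
\[
u(t_f)=Eu(0)+\mathcal B(u(0),u(0))+O\left(e^{(6+o(1))\Gamma}\|u(0)\|^3\right)\;,
\]
where the symmetric bilinear map $\mathcal B$ is the response to Eq.~\ref{s:N2}. Since the schedule is closed,
\begin{equation}
\|\mathcal B(v,v')\|\le K^C\|E(\cdot,0)v\|_X\|E(\cdot,0)v'\|_X\;.\label{s:B}
\end{equation}
Here $\|E(\cdot,0)v\|_X$ is at most $K^Ce^\Gamma\|v\|$ in general, and at most $K^C\|v\|$ for a tail.

Take the carrier $v_0=\cos(Jx_1)$. For $e_k\in V_M$ with $k_1$ even and positive, take the sideband $v_k=\cos((J+\kappa_1)x_1)\cos(\kappa_2x_2)\in U_1$. Put
\[
\mu=\mu_k\;,\qquad\delta=2J\kappa_1+\mu\;,\qquad\Sigma=2J^2+\delta\;,
\]
so that $\delta$ and $\Sigma$ are the difference and the sum of the eigenvalues of $v_k$ and $v_0$. Their cross term in Eq.~\ref{s:N2} consists of a mode with first wavenumber $2J+\kappa_1$ and the term $\frac12\varphi e_k$, where
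\[
\varphi=3\left(\mu a-\tfrac12\mu\Sigma-\tfrac12\delta^2\right)+\Pi''(1)\mu\;.
\]
The coefficient of $e_k$ in $2\mathcal B(v_0,v_k)$ is therefore
\[
\chi_k=\tfrac12e^{-\mu^2t_f}\int_0^{t_f}\varphi\,e^{\Phi}\,\dd t\;,\qquad\Phi'=a(\Sigma-\mu)-\tfrac12(\Sigma^2+\delta^2)+\mu^2\;,\quad\Phi(0)=0\;.
\]
Although $\varphi$ can change sign, eliminating $a$ gives
\[
\varphi=\frac{3\mu}{\Sigma-\mu}\,\Phi'+\varphi_0\;,\qquad\varphi_0=-6J\kappa_1(J\kappa_1+\mu)\frac{\Sigma-2\mu}{\Sigma-\mu}+\Pi''(1)\mu\;.
\]
The constant $\varphi_0$ satisfies $-K^C\le\varphi_0\le-1$, because $J\kappa_1\to\infty$ and $\mu=o(\Sigma)$. The term containing $\Phi'$ contributes $O(1)$ to the integral, since $\Phi(t_f)\le0$. Moreover $|\Phi'|\le K^C$, and the maximum of $\Phi$ is $\Phi(\Gamma/J^4)=(2+o(1))\Gamma$. Hence
\[
|\chi_k|=e^{(2+o(1))\Gamma}\;.
\]

Write $p=p_{\rm odd}+\sum_{k_1\,\mathrm{even}}p_ke_k$, and set
\[
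f=\rho v_0+v+E^{-1}p_{\rm odd}\;,\qquad v=\sum_{k_1\,\mathrm{even}}\frac{p_k}{\rho\chi_k}\,v_k\;.
\]
Since $r=\rho^2e^{3\Gamma/2}$, we have $\|v\|\le\rho e^{(-1/2+o(1))\Gamma}$. The linear term and $2\mathcal B(\rho v_0,v)$ together supply $p+Ed$. It remains to bound the other contributions.
\begin{itemize}
\item The linear evolution of $\rho v_0+v+z$, and the modes with first wavenumber at least $2J$ in $\mathcal B(\rho v_0,\rho v_0+2v)$, contribute $O(r^2)$. Indeed, during the last leg these modes and their forcing all decay at a rate of at least $J^4$, which gives a factor $e^{-2K^{1.9}}\le r^2$. The carrier produces no constant mode, by conservation of volume.
\item By Eq.~\ref{s:B}, the terms $\mathcal B(v,v)$ and $\mathcal B(z,2\rho v_0+2v+z)$ are at most $\rho^2e^{(1.1+o(1))\Gamma}=re^{(-0.4+o(1))\Gamma}$.
\item The quadratic terms that contain $d$ or $E^{-1}p_{\rm odd}$, and the cubic remainder, are $O(re^{-\Gamma})$, because $\rho\le e^{-10\Gamma}$.
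\end{itemize}
The sum of these errors is less than $re^{-\Gamma/3}$.
\end{proof}

\paragraph{Adding stripes.}
Call a function \emph{striped} if it depends only on $x_2$. Striped states remain striped while $b_1=0$.

\begin{lemma}\label{l:stripe}
There is a closed schedule of length $t_1=K^{-4.2}$, gain $e^{\Gamma_2}$ and total propagator $e^{-t_1\Delta^2}$ with the following property. Let $e^{-K^{1.9}}\le r\le e^{-20\Gamma_2}$, and let $p\in V_{M_2}$ be striped with $\|p\|\le r$. There is a step function $b_2$, affine in $p$ and with $|b_2|\le r^{1/2}e^{-\Gamma_2/2}$, such that for $b_1=0$ and any $u_0$ with $\|u_0\|\le r$,
\[
\|u(t_1)-p-e^{-t_1\Delta^2}u_0\|\le re^{-\Gamma_2/4}\;.
\]
\end{lemma}

\begin{proof}
The schedule ends with the mixing schedule for axis $2$, which has length $O(K^{-4.5})$. Before that we set $a=0$. Let $f\in U_2$ be the striped function given by Lemma~\ref{l:mix}.

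By Eq.~\ref{s:ramp}, to first order $b_2$ forces only the striped modes of odd index, which obey $\dot u_k=-\kappa_2^4u_k-4b_2/\ell_2$. There are $O(K^{1.6})$ of them in $U_2$. By Lemma~\ref{l:mom}, we can choose $b_2$, supported in the time $t_0$ just before mixing, so that its linear response is $f$ plus a tail $z$. Both $|b_2|$ and $\|z\|$ are at most $\rho e^{o(\Gamma_2)}$.

By Lemma~\ref{l:exp} with $R_0=1$, mixing starts from $f+z+d$, where $d$ differs from the free linear evolution of $u_0$ by at most $\rho^2e^{o(\Gamma_2)}$. Lemma~\ref{l:mix} now gives the result.
\end{proof}

\paragraph{Writing modes that vary in both directions.}

\begin{lemma}\label{l:write}
There are a schedule of length $O(K^{-2.9})$ and gain $e^{\Gamma_2}$, a fixed step function $b_2$ with $|b_2|\le e^{-20\Gamma_2}$, and a step function $b_1$ that depends linearly on $f\in U_1$, with $|b_1|\le e^{C\Gamma_2}\|f\|$, such that the following holds. If $\|f\|\le e^{-\Gamma_1}$ and $\|u_0\|\le e^{-K^{1.9}}$, the final state is $u=f+z+d$, where $z$ is a tail for axis $1$ and
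\[
\|z\|\le e^{C\Gamma_2}\|f\|\;,\qquad\|d\|\le e^{C\Gamma_2}\left(\|f\|^2+e^{-K^{1.9}}\right)\;.
\]
\end{lemma}

\begin{proof}
\emph{A reference trajectory.} We first build a striped solution $\bar u$ with $\bar u(0)=0$ and $b_1=0$. A \emph{pulse} is an interval of length $t_0$ on which $a=-K^4$ and $b_2=0$. Put $\beta=e^{-40\Gamma_2}$. Begin with one pulse, numbered $l=0$. Then, for each $l\ge1$ with $\pi l/\ell_2\le2J_1$, perform the following loop.
\begin{enumerate}
\item Use Lemma~\ref{l:stripe}, with $p=\beta e_{(0,l)}$ and $r=\|p\|$, to reach $\beta e_{(0,l)}+O(\beta e^{-\Gamma_2/5})$.
\item Apply a pulse, numbered $l$.
\item While $\|\bar u\|>e^{-K^{1.9}}$, use Lemma~\ref{l:stripe} with $r=\|\bar u\|$ and with $-p$ equal to the projection of $e^{-t_1\Delta^2}\bar u$ onto $V_{M_2}$.
\end{enumerate}
Since $t_1M_2^4=K^{1.8}$, each repetition in the third step multiplies $\|\bar u\|$ by at most $e^{-\Gamma_2/5}$. Thus $O(K^{0.2})$ repetitions suffice. In all, Lemma~\ref{l:stripe} is used $O(K^{1.3})$ times, always with $r\le K^C\beta$. This gives the stated length, gain and bound on $b_2$, and the final value of $\|\bar u\|$ is at most $e^{-K^{1.9}}$.

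We note three properties of the linearization about $\bar u$.
\begin{enumerate}
\item[(a)] Its coefficients are independent of $x_1$, so different values of $k_1$ do not interact. By Eq.~\ref{s:ramp}, $b_1$ forces only odd $k_1$.
\item[(b)] From the end of any pulse to the final time, its propagator differs from the flat one by at most $e^{(6+o(1))\Gamma_2}e^{-20\Gamma_2}\le e^{-\Gamma_2}$. This follows from Lemma~\ref{l:exp}(ii).
\item[(c)] Over the same interval, the flat propagator multiplies each mode of $U_1$ by a number between $e^{-CK^{1.5}}$ and $1$.
\end{enumerate}

\emph{The response during a pulse.} Let $b_1$ be supported in pulse $l\ge1$, and measure time from the start of that pulse. Fix an odd $k_1$ with $\kappa_1\le2J_1$, put $k=(k_1,l)$, and define
\[
\lambda=-\kappa_1^2(K^4+\kappa_1^2)\;,\qquad\lambda_\perp=-\kappa_2^2(K^4+\kappa_2^2)\;,\qquad\lambda'=\lambda-2\kappa_1^2\kappa_2^2\;,\qquad\tilde b=-4b_1/\ell_1\;.
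\]
By Lemma~\ref{l:exp}(ii) with $R_0=1$, the part of the linear response with this $k_1$ is
\[
P(t)\,e_{(k_1,0)}+\beta e^{\lambda_\perp t}W(t)\,e_k+O\left(K^C\beta e^{-\Gamma_2/5}\sup|b_1|\right)\;,
\]
where the second term is generated by Eq.~\ref{s:N2}. For first-order solutions $v(x_1,t)$ and $v'(x_2,t)$, the cross term in that equation is $3\partial_t(vv')-\Delta(\xi v'+\Pi''(1)vv')$. Hence
\[
\dot P=\lambda P+\tilde b\;,\qquad\dot W=\lambda'W-\varpi P+\left(3+\frac{\mu_k}{\kappa_1^2}\right)\tilde b\;,
\]
with zero initial values and with $\varpi=-3(\lambda+\lambda_\perp)-\Pi''(1)\mu_k>0$. The combination $\widetilde W=W+\varpi P/(\lambda-\lambda')$ obeys
\[
\frac{\dd\widetilde W}{\dd t}=\lambda'\widetilde W+\left(3+\frac{\mu_k}{\kappa_1^2}+\frac{\varpi}{\lambda-\lambda'}\right)\tilde b\;,
\]
and the coefficient of $\tilde b$ is at least $4$.

As $k_1$ varies, the $O(K^{1.1})$ rates $\lambda,\lambda'$ are of size $O(K^{6.2})$ and are separated by a constant. Indeed, consecutive values of $\lambda$ differ by at least $c\kappa_1K^4$, while $c\le\lambda-\lambda'\le C\kappa_1K^{3.3}$. Lemma~\ref{l:mom} therefore lets us impose
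\[
P(t_0)=0\;,\qquad\beta e^{\lambda_\perp t_0}W(t_0)=y_k
\]
for all these $k_1$ at once and for arbitrary $y_k$, with $|b_1|\le\beta^{-1}e^{o(\Gamma_2)}\max|y_k|$. At the end of the pulse, the part of the response with $\kappa_1\le2J_1$ is then $\sum y_ke_k+O(e^{-\Gamma_2/6}\max|y_k|)$. In pulse $0$ we have $\bar u=0$, and we simply impose $P(t_0)=y_{(k_1,0)}$.

\emph{Conclusion.} Given $y=\sum y_ke_k\in U_1$, add the inputs for all the pulses. By (a) and (b), the projection of the final linear response onto $U_1$ is a diagonal map applied to $y$, plus an error $O(e^{-\Gamma_2/7}\|y\|)$. By (c), the diagonal map has an inverse of norm $e^{o(\Gamma_2)}$. We can thus choose $y$, linearly in $f$, so that the projection is exactly $f$.

The rest of the linear response has odd $k_1$ and is orthogonal to $U_1$, so it is a tail $z$. Finally, apply Lemma~\ref{l:exp}(ii) to the whole schedule. It bounds $z$, and Taylor's formula about $\bar u$ bounds $d$.
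\end{proof}

\paragraph{Proof of Proposition~\ref{p:seed}.}
Let $r=2r_*=e^{-20\Gamma_1}$ and $\rho=r^{1/2}e^{-3\Gamma_1/4}$. Split $p=p'+p''$, where $p''$ is striped and $p'$ has no mode with $k_1=0$. Since $t_1(2K)^4\to0$, we have $\|e^{t_1\Delta^2}p'\|\le r$. Let $f\in U_1$ be the function that Lemma~\ref{l:mix} assigns to $e^{t_1\Delta^2}p'$.

First write $f$ by Lemma~\ref{l:write}. Since $\Gamma_2=o(\Gamma_1)$ and $\Gamma_1=o(K^{1.9})$, this gives $\|z\|\le\rho e^{o(\Gamma_1)}$ and $\|d\|\le\rho^2e^{o(\Gamma_1)}$. Next apply the mixing schedule for axis $1$. By Lemma~\ref{l:mix}, the state becomes $e^{t_1\Delta^2}p'+O(re^{-\Gamma_1/4})$. Finally add $p''$ by Lemma~\ref{l:stripe}, with $2r$ in place of $r$. The result is
\[
u=p+O\left(re^{-\Gamma_2/4}\right)\;,
\]
and the error is less than $r_*e^{-K}$.

The total duration is $O(K^{-2.5})$. The schedule does not depend on $p$, and $\bb$ is affine in $p$ with $|\bb|\le e^{-K}$. Lemma~\ref{l:exp}(ii), applied to each of the three pieces, gives the continuity of $Z$ and the bound $\|u\|_X\le e^{-K}$.\qed

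\end{document}
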